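# The discrepancy method for variable bandwidth density estimation: exact rates for power tails and an asymptotically optimal local rule

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the choice of the bandwidth of Abramson's variable bandwidth estimator by the discrepancy method. The kernel is a symmetric, unimodal, compactly supported $C^4$ density, and the pilot estimate uses the same sample. Markovich derived the mean squared error (MSE) rate $n^{-8/9}$ from the hypothesis that the Kolmogorov–Smirnov discrepancy equation has a solution of order $n^{-1/9}$. We prove that this hypothesis fails for every density that is $C^4$ where positive and whose square root has a Lipschitz derivative. For smooth positive non-Cauchy densities with two power tails of index $\alpha$ we find the exact asymptotics of the MSE. Its order is $n^{-7/8}$ for $\alpha\le2$ and $n^{-(3\alpha+1)/(4\alpha)}$ for $\alpha>2$. For the Pareto density it is $n^{-1/2}$. We then give a local discrepancy rule that attains $n^{-8/9}$ with no hypothesis on the selected bandwidth. At a point near which the density is positive and $C^4$, and where the bias coefficient is not zero, the rule matches the best non-random bandwidth in its search range, including the constant. The same rule attains $(\ln n/n)^{2\beta/(2\beta+1)}$ over local Hölder classes of every order $0<\beta\le4$, for densities bounded below at the point. Both properties hold for power tails with $\alpha<3$, and for arbitrary tails if Abramson's clipping is used.**

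*Index Terms*— **Heavy-tailed distribution, discrepancy method, variable bandwidth, tail index, adaptive estimation.**

## I. Introduction

File sizes and session lengths in Web-traffic are commonly modelled by heavy-tailed distributions. Their observations are dense in one region and sparse in another, so a kernel estimate of the density needs windows of different widths.

Let $X_1,\dots,X_n$ be independent with density $f$, distribution function $F$ and empirical distribution function $F_n$. From the pilot estimate

$$p(y)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{y-X_i}{b}\Big),\qquad b=c_*n^{-1/5},\tag{1}$$

the square root law of Abramson [2] produces the non-negative estimate

$$\tilde f_h(z)=\frac1{nh}\sum_{i=1}^n\sqrt{p(X_i)}\,K\Big(\frac{z-X_i}{h}\sqrt{p(X_i)}\Big).\tag{2}$$

For a possibly random $h$ and a fixed point $x$ we write $MSE(h)=\mathbb E(\tilde f_h(x)-f(x))^2$. The estimate *clipped at $x$* is obtained by replacing $p(X_i)$ with $\max\{p(X_i),p(x)/10\}$, as in [2].

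For non-random $h$ the theory is well developed. With suitable clipping or truncation, the bias has order $h^4$ and $h\asymp n^{-1/9}$ gives the squared error rate $n^{-8/9}$ [3], [4]. Uniform rates are given in [5] and a central limit theorem in [6]. Without clipping, distant observations can spoil the bias [4], [7]. For a weighted integrated error, cross-validation is asymptotically optimal [8].

Markovich [1] selects $h$ from the discrepancy equation

$$D_n(h):=\sup_z|\tilde F_h(z)-F_n(z)|=\delta_n,\qquad \tilde F_h(z)=\int_{-\infty}^z\tilde f_h,\tag{3}$$

with $\delta_n=\delta n^{-1/2}$. The main result of [1] (Theorem 3 and Corollary 1) gives a bias bound of order $n^{-4/9}$, and gives $MSE\asymp n^{-8/9}$ provided that the maximal solution of (3) has order $n^{-1/9}$.

For estimators with a constant bandwidth, the level $\delta n^{-1/2}$ is known to undersmooth [9]–[11]. A larger level restores the optimal order for a prescribed smoothness, but in general not the optimal constant [9], [11]. Those arguments use the convolution structure of the estimator, which (2) does not have.

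We determine what (3) selects for estimator (2), and then remove the proviso of [1] by changing the rule. Section II reduces (3) to a deterministic equation. In Section III, Theorem 1 shows that the proviso fails throughout a broad class of smooth densities. Theorem 2 gives the exact bandwidth and MSE for power tails, with a transition at tail index 2. Theorem 3 shows that a discrepancy measured on short intervals attains $n^{-8/9}$ with the best constant and adapts to lower smoothness, under a tail condition or with clipping. Corollary 1 extends the rate to the far tail. Section IV specializes the results to models of Web-traffic. The proofs are in the appendices.

## II. Square root approach

Throughout, $K$ is an even probability density in $C^4(\mathbb R)$, supported on $[-1,1]$ and non-increasing on $[0,1]$. An example is $c(1-u^2)_+^5$. The same smoothness is required in [5]; it excludes Epanechnikov's kernel. The theorems of [1] ask for a kernel that is both positive and of order four. These requirements are incompatible, and we keep non-negativity.

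Let $P$ and $P_n$ be the true and empirical measures. Put

$$\nu=P_n-P,\quad \bar p=\mathbb Ep,\quad \lambda=\ln n,\quad \epsilon=\sqrt{\frac{\lambda}{nb}},\quad \sigma_h=\frac1{\sqrt{nh}},\quad \langle y\rangle=1+|y|,$$

as well as $\mu_k=\int u^kK(u)du$ and $K_\tau=\tau^{-1}K(\cdot/\tau)$. "With high probability" (w.h.p.) means outside an event of probability $O(n^{-5})$. The constants $c,C>0$ may change from line to line. They, and all bounds implied by $o(\cdot)$ and $\sim$, are non-random.

Let $\bar K(v)=\int_v^\infty K$. Set $G(u)=\bar K(u)$ for $u>0$ and $G(u)=-\bar K(-u)$ for $u\le0$. Then

$$\tilde F_h(z)-F_n(z)=\int G\Big(\frac{y-z}h\sqrt{p(y)}\Big)dP_n(y).$$

In the tails $p/f$ need not be close to one, so this expression cannot be linearized on the whole line. However, it depends on $p$ only through $\sqrt p$. The square root stabilizes the variance, and the random error of $\sqrt p$ is $O(\epsilon)$ everywhere. This allows a comparison with

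$$\Delta_h(z;s)=\int G\Big(\frac{y-z}hs(y)\Big)f(y)dy$$

for a non-random function $s$. We shall use the following condition, which holds for the normal, lognormal and Student densities, among others.

**(S)** $\sqrt f$ has a Lipschitz derivative on $\mathbb R$, and $f$ is $C^4$ on $\{f>0\}$.

*Lemma 1:* Let $f$ be bounded. Let non-random Borel functions $s=s_n\ge0$ satisfy $|s-\sqrt{\bar p}|\le C\epsilon$ and $f\le Cs^2$. Then w.h.p., for all $z$ and all $h>0$,

$$|\tilde F_h(z)-F_n(z)-\Delta_h(z;s)|\le e_n(h):=C\big(\lambda^2\epsilon h+\lambda\sqrt{h/n}+\lambda/n\big).$$

Under (S), $f$ is bounded and $s=\sqrt f$ is admissible.

We have $e_n(n^{-1/9})=o(n^{-1/2})$, because $1/9+2/5>1/2$. Moreover, $e_n(h)$ increases and $e_n(h)/h^4$ decreases. Hence under (S), w.h.p. and uniformly in $h>0$,

$$D_n(h)=D(h)+o(h^4+n^{-1/2}),\qquad D(h):=\sup_z|\Delta_h(z;\sqrt f)|.\tag{4}$$

## III. Discrepancy method

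Solutions of (3) are sought in $\mathcal H_n=[\lambda^2/n,\bar h_n]$, where $\bar h_n\ge1/\lambda$ tends to zero arbitrarily slowly. We denote by $h_*$ any measurable choice of a solution, and put $h_*=\bar h_n$ if there is none. Theorems 1 and 2 concern (2) without clipping.

*Theorem 1:* Assume (S) and let $\delta_n=\delta n^{-1/2}$, $\delta>0$.

(a) If $f$ is not a Cauchy density, then w.h.p. (3) has solutions and all of them are at most $Cn^{-1/8}$. For the maximal solution and every $x$ with $f(x)>0$,
$$\limsup_{n\to\infty}n^{7/8}MSE(h_*)>0.$$

(b) If $f$ is a Cauchy density, with any location and scale, then w.h.p. (3) has no solution below $n^{-1/10}\lambda^{-3}$.

In neither case is there a solution of order $n^{-1/9}$.

For exact results we consider two types of densities with tail index $\alpha>0$.

**(P)** $f$ is positive and $C^4$ on $\mathbb R$, $|f^{(j)}(y)|\le C\langle y\rangle^{-\alpha-1-j}$ for $j\le4$, and $|y|^{\alpha+1}f(y)\to c_\pm\in(0,\infty)$ as $y\to\pm\infty$.

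**(J)** $f=0$ on $(-\infty,0)$. On $[0,\infty)$ it is continuous with $f(y)\asymp\langle y\rangle^{-\alpha-1}$, and it is $C^4$ on $(0,\infty)$.

Condition (P) implies (S). Condition (J) covers the Pareto density, which jumps at zero. Define

$$\varphi=(1/f)^{(4)},\qquad B=\frac{\mu_4}{24}\varphi(x),\qquad V_\tau=f(x)^{3/2}v_\tau,\qquad v_\tau=\big\|K+\tfrac12K_\tau*(uK)'\big\|_{L^2}^2.$$

At the endpoints, $v_0=\|K+\frac12(uK)'\|^2_{L^2}$ and $v_\infty=\|K\|^2_{L^2}$. The function $\tau\mapsto v_\tau$ is continuous on $[0,\infty]$. It is positive because the function inside the norm has integral one. The constant $V_0$ agrees with the limiting variance in [6].

*Theorem 2:* Assume either (P) with $f$ not Cauchy, or (J). Let $x$ be an interior point of the support. Put

$$q=\begin{cases}4&\text{under (P), }\alpha\le2,\\ 2\alpha/(\alpha-1)&\text{under (P), }\alpha>2,\\ 1&\text{under (J)},\end{cases}\qquad h_n=(\delta_n/d)^{1/q}.$$

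Here $d\in(0,\infty)$ equals $\frac{\mu_4}{24}\|(1/f)'''\|_\infty$ under (P) with $\alpha<2$, is given by (14) under (P) with $\alpha\ge2$, and equals $\sqrt{2f(0)}\int_0^1uK(u)du$ under (J).

(a) Let $\delta_n=\delta n^{-1/2}$. Then w.h.p. solutions of (3) exist and all of them are $\sim h_n$. With $\tau=\lim b\sqrt{f(x)}/h_n\in[0,\infty]$,
$$MSE(h_*)\sim\frac{V_\tau}{nh_n}\asymp n^{-1+1/(2q)}.$$

(b) Assume (P) with $\alpha<3$ and let $\delta_n=\delta n^{-q/9}$. Then the same statement about the solutions holds, and
$$MSE(h_*)\sim B^2h_n^8+\frac{V_0}{nh_n}\asymp n^{-8/9}.$$

*Remark 1:* Part (b) is the analogue for (2) of the corrected level of [9]. For $2<\alpha<3$ the required exponent depends on the unknown tail index. Also, $d$ is a global feature of $f$, whereas the best bandwidth at $x$ depends on $\varphi(x)$.

We therefore measure the discrepancy on the intervals $I_t=(x-t,x+t]$. Fix $\kappa>0$, $A>0$ and $0<\gamma\le1/9$, and put $H_n=An^{-\gamma}$. Define

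$$\rho_n(h)=\sup_{\lambda^2/n\le t<\lambda^2h}\left\{\frac1{2t}\Big|\int_{I_t}\tilde f_h-P_n(I_t)\Big|-\kappa\sqrt{\frac{p(x)\lambda}{nt}}\right\},$$

$$\hat h=\max\left\{h\in[\lambda^2/n,H_n]:\ \rho_n(h)\le\sqrt{\frac{v_0\,p(x)^{3/2}}{8nh}}\right\}.\tag{5}$$

The set in (5) is closed, since $\rho_n$ is lower semicontinuous. If it is empty we put $\hat h=H_n$. For the clipped estimate, the clipping level $p(x)/10$ stays fixed in the integral.

Intervals much longer than $h$ measure the bias at $x$. The factor 8 is the ratio of variance to squared bias at the optimal bandwidth. Shorter intervals detect a lack of smoothness. Checking residuals on many scales is an idea of [12], and taking the largest acceptable bandwidth follows [13].

Let $\Sigma=\Sigma(\beta,L,a_0,r_0)$ be the class of densities with $f(x)\ge a_0>0$ and with Hölder norm of order $\beta$ at most $L$ on $[x-r_0,x+r_0]$. This norm is the sum of the sup-norms of $f,\dots,f^{(k)}$ and the $(\beta-k)$-Hölder constant of $f^{(k)}$, where $k=\lceil\beta\rceil-1$. For the estimate without clipping we also need a tail condition.

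**(T)** The support of $f$ is $\mathbb R$ or $[0,\infty)$, and on it $f(y)\asymp\langle y\rangle^{-\alpha-1}$ with $0<\alpha<3$.

*Theorem 3:* There is a constant $\kappa_0$, depending only on $K$, such that the following holds for $\kappa\ge\kappa_0$. Use either the estimate clipped at $x$, with no condition on the tails, or estimate (2) under (T).

(a) Let $f$ be positive and $C^4$ near $x$. If $\varphi(x)\ne0$ or $\gamma=1/9$, then
$$MSE(\hat h)\sim\inf_{\lambda^2/n\le h\le H_n}MSE(h)\asymp n^{-8/9},$$
where the infimum is over non-random $h$. If $\varphi(x)\neq0$ and $\gamma<1/9$, then
$$n^{8/9}MSE(\hat h)\to\tfrac98V_0^{8/9}(8B^2)^{1/9}.$$

(b) For every class $\Sigma$ with $0<\beta\le4$ and all large $n$,
$$\sup_{f\in\Sigma}MSE(\hat h)\le C\Big(\frac{\ln n}n\Big)^{2\beta/(2\beta+1)}.$$
If $\beta=4$ and $\gamma=1/9$, the bound is $Cn^{-8/9}$. Without clipping, the supremum is over those $f\in\Sigma$ that satisfy (T) with fixed $\alpha$ and fixed constants.

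*Remark 2:* Rule (5) uses neither $\alpha$ nor the parameters of $\Sigma$. The rates in (b) are the usual ones for pointwise adaptation, and the logarithm cannot be removed for all $\beta$ at once [13], [14]. What is new is that a discrepancy rule attains them for the non-negative estimator (2), together with the exact constant in (a). Since $\hat h$ depends on $x$, the resulting curve need not integrate to one.

The uniformity in (b) lets $x$ move into the tail. Take the $n_x$ observations in $[x/2,2x]$ and divide them by $x$. From this sample compute the clipped estimate $\check g$ at the point 1, using (5) with $\gamma=1/9$ and $\kappa\ge\kappa_0$. Put $\check g=0$ if $n_x<3$ or if the search interval is empty. Finally, let $\check f(x)=n_x\check g/(nx)$.

*Corollary 1:* Suppose that $f$ is positive and $C^4$ on $[y_0,\infty)$, $y_0>0$, with $|f^{(j)}(y)|\le Cy^{-j}f(y)$ there for $j\le4$. Then there is a constant $C'$ such that, for all $n$ and all $x\ge2y_0$ with $nxf(x)\ge1$,

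$$\mathbb E\Big(\frac{\check f(x)}{f(x)}-1\Big)^2\le C'\,(nxf(x))^{-8/9}.$$

## IV. Application to models of Web-traffic characteristics

Table I collects the orders given by Theorems 2(a) and 3(a). In the last column we take $\gamma=1/9$ and use clipping when $\alpha\ge3$.

TABLE I. ORDERS OF THE BANDWIDTH AND OF THE MSE

| Density | $h_*$ for $\delta_n=\delta n^{-1/2}$ | $MSE(h_*)$ | $MSE(\hat h)$ |
|---|---|---|---|
| (P), $\alpha\le2$, not Cauchy | $n^{-1/8}$ | $n^{-7/8}$ | $n^{-8/9}$ |
| (P), $\alpha>2$ | $n^{-(\alpha-1)/(4\alpha)}$ | $n^{-(3\alpha+1)/(4\alpha)}$ | $n^{-8/9}$ |
| (J) | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-8/9}$ |

The Hill estimates reported in [1] for four traffic characteristics correspond to $1<\alpha<2$. The model fitted there is the Pareto density $f(y)=(1+y/\alpha)^{-\alpha-1}$, $y\ge0$. It satisfies (J) and (T), and

$$\varphi(x)=(\alpha+1)(\alpha-1)(\alpha-2)\alpha^{-3}(1+x/\alpha)^{\alpha-3}\ne0.$$

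For untransformed data from this model, the jump at zero dictates the solution of (3), and the MSE at every $x>0$ has order $n^{-1/2}$. Rule (5), applied to the same estimator (2), gives $n^{-8/9}$. In Corollary 1, $nxf(x)\asymp n(1-F(x))$ is the expected number of observations beyond $x$. The relative error therefore tends to zero in mean square whenever this number tends to infinity. These are asymptotic comparisons; we have not studied the choice of $\kappa$ and $A$ for moderate samples.

## Appendix I. Proof of Lemma 1

We use the relative deviation inequality of Vapnik and Chervonenkis in the following form, which follows from [15, Theorem 5.1] and Sauer's lemma. For a class of sets of VC dimension at most $v$, w.h.p. every set $S$ of the class satisfies

$$|\nu(S)|\le C_v\big(\sqrt{P(S)\lambda/n}+\lambda/n\big).\tag{6}$$

*Proof:* The sets $J_t=\{u:K((y-u)/b)>t\}$ are intervals, and $\int_0^{K(0)}P(J_t)dt=b\bar p(y)$. By (6) and the Cauchy–Schwarz inequality, $|p-\bar p|\le C(\epsilon\sqrt{\bar p}+\epsilon^2)$ on $\mathbb R$. Treating $\bar p\ge\epsilon^2$ and $\bar p<\epsilon^2$ separately, we get $|\sqrt p-\sqrt{\bar p}|\le C\epsilon$. Hence $|\sqrt p-s|\le C_1\epsilon$.

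Also $p(X_i)\ge K(0)/(nb)$. Thus $s^-(X_i)\le\sqrt{p(X_i)}\le s^+(X_i)$ for the non-random functions

$$s^+=s+C_1\epsilon,\qquad s^-=\max\{s-C_1\epsilon,\ \epsilon\sqrt{K(0)/\lambda}\}.$$

They satisfy

$$|s^\pm-s|\le C\epsilon,\qquad s\le C\sqrt\lambda\,s^\pm.\tag{7}$$

Consider the observations with $X_i>z$; the others are treated in the same way. Since $\bar K$ is monotone, their contribution to $\tilde F_h(z)-F_n(z)$ lies between the two integrals

$$\int_{y>z}\bar K\Big(\frac{y-z}hs^\pm(y)\Big)dP_n(y)=\int_0^1K(u)\,P_n(S^\pm_{z,hu})\,du,$$

where $S^\pm_{z,v}=\{y>z:(y-z)s^\pm(y)\le v\}$. Each such set is the intersection of a half-line with a set $\{g\le0\}$, where $g$ lies in the span of $ys^\pm(y)$, $s^\pm(y)$ and 1. The VC dimension of these sets is therefore bounded by an absolute constant.

If $|y-z|\min\{s(y),s^\pm(y)\}\le h$, then (7) gives

$$f(y)\le C\min\{1,\lambda h^2/(y-z)^2\}.$$

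So $P(S^\pm_{z,h})\le C\sqrt\lambda\,h$. By (6), replacing $P_n$ with $P$ costs at most $C(\lambda\sqrt{h/n}+\lambda/n)$. Since $\bar K$ is bounded and Lipschitz, then replacing $s^\pm$ with $s$ costs at most

$$C\lambda h\int\min(1,u^{-2})\min(1,\epsilon|u|)\,du\le C\lambda^2\epsilon h.$$

This proves the bound.

Now assume (S) and let $s=\sqrt f$. A non-negative function with a Lipschitz derivative satisfies $s'^2\le Cs$. So $\sqrt s$ is Lipschitz, and $\int s^2=1$ implies that $s$ is bounded. Let $Y$ have density $K$. By Minkowski's inequality and $s'^2\le Cs$,

$$\sqrt{\bar p(y)}=\big(\mathbb Es(y+bY)^2\big)^{1/2}=\big(s(y)^2+\mu_2b^2s'(y)^2\big)^{1/2}+O(b^2)=s(y)+O(b^2).$$

Finally, $b^2\le C\epsilon$. ■

## Appendix II. Local expansion of the estimate

The linearization and the Taylor expansion below follow [3]–[5]. We need them uniformly in $h$ and under Hölder smoothness.

Let $f\in\Sigma$ and $a=f(x)$. Choose $r\le r_0/4$, depending only on $\Sigma$, such that $|f/a-1|\le1/4$ on $[x-4r,x+4r]$. If $f$ is $C^4$ near $x$, we take $r_0$ so small that it is $C^4$ on $[x-r_0,x+r_0]$. Put $W=[x-r,x+r]$ and $U=[x-2r,x+2r]$.

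Let $Q(u,v)=\sqrt vK(u\sqrt v)$ and $Q_v=\partial Q/\partial v$. For $z\in W$ define, on $U$,

$$g_1(y)=\frac1hQ\Big(\frac{y-z}h,\bar p(y)\Big),\qquad g_2(y)=\frac{f(y)}hQ_v\Big(\frac{y-z}h,\bar p(y)\Big),$$

and extend both functions by zero. Put $w=h/\sqrt a$. For large $n$,

$$|g_1(y)|+|g_2(y)|\le C_Kw^{-1}\mathbb 1\{|y-z|\le2w\},\tag{8}$$

where $C_K$ denotes constants that depend only on $K$. Write

$$\tilde f_h(z)=m_h(z)+Z_h(z)+N_h(z)+\omega_h(z).\tag{9}$$

Here $m_h(z)=\int g_1f$ and $Z_h(z)=\int(g_1+K_b*g_2)\,d\nu$. The term $N_h\ge0$ is the contribution of the observations outside $U$, and $\omega_h$ is the remainder.

*Lemma 2:* The following statements hold for large $n$, uniformly in $z\in W$ and $h\in\mathcal H_n$. Except for (10), they are also uniform over $\Sigma$.

(i) W.h.p. $p(x)\sim a$ and $|\omega_h(z)|\le n^{-1/4}\sigma_h$, with or without clipping.

(ii) The Hölder norm of order $\beta$ of $m_h$ on $W$ is at most $C$. If $\beta\le2$ or $h\ge b$, then $|m_h-f|\le Ch^\beta$. If $f$ is $C^4$ near $x$, then

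$$m_h(z)-f(z)=\frac{\mu_4}{24}\varphi(z)h^4+o(h^4+\sigma_h).\tag{10}$$

(iii) There is $\kappa_0=\kappa_0(K)$ such that w.h.p., for all $\lambda^2/n\le t\le r$,

$$\frac1{2t}\Big(\Big|\int_{I_t}Z_h\Big|+|\nu(I_t)|\Big)\le\kappa_0\sqrt{\frac{p(x)\lambda}{nt}}.$$

(iv) $\mathbb EZ_h(x)^2=(V_{b/w}+o(1))\sigma_h^2$. For $h'\le h''$ in $\mathcal H_n$,

$$\mathbb E\sup_{h'\le h\le h''}|Z_h(x)-Z_{h'}(x)|^2\le C(\sigma_{h'}-\sigma_{h''})^2.$$

(v) $N_h$ and its first four derivatives are bounded on $W$ by a constant. With clipping, $N_h=0$ on $W$ w.h.p. Under (T) with fixed constants, $N_h(z)=o(h^4+\sigma_h)$ w.h.p., uniformly in $h\le H_n$.

*Proof:* (i) Let $J\subset[x-3r,x+3r]$ be an interval of length $\ell\ge\lambda/n$. By (6) and integration by parts, every $C^1$ function $g$, random or not, satisfies

$$\Big|\int_Jg\,d\nu\Big|\le C\sup_J(|g|+\ell|g'|)\sqrt{\ell\lambda/n}.\tag{11}$$

Hence $\xi=p-\bar p$ satisfies $|\xi|+b|\xi'|\le C\epsilon$ on $U$. It follows that $p(x)\sim a$ and $a/2\le p\le2a$ on $U$. In particular, clipping is inactive on $U$.

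Expand $Q(u,p)=Q(u,\bar p)+Q_v(u,\bar p)\xi+O(\epsilon^2)\mathbb 1\{|u|\le C\}$. Since $\int g_2\xi\,dy=\int K_b*g_2\,d\nu$ and $P_n[z-Ch,z+Ch]\le C'h$, we obtain

$$\omega_h(z)=\frac1h\int_U Q_v\Big(\frac{y-z}h,\bar p(y)\Big)\xi(y)\,d\nu(y)+O(\epsilon^2).$$

Cover the support of the integrand by $O(h/\ell)$ disjoint intervals of length $\ell=\min(h,b)$. As $|\bar p'|\le C/b$, the supremum in (11) is $O(\epsilon/h)$ on each of them. Thus

$$|\omega_h(z)|\le C\big(\epsilon^2+\epsilon\sqrt{\lambda/(n\ell)}\big)\le C(\epsilon^2+\epsilon\sqrt\lambda\,\sigma_h)\le n^{-1/4}\sigma_h.$$

(ii) We have $m_h(z)=\int\Psi(u,z+hu)du$, where $\Psi(u,y)=f(y)Q(u,\bar p(y))$ and $u$ ranges over $|u|\le2/\sqrt a$. The functions $\Psi(u,\cdot)$ have uniformly bounded Hölder norms on $U$, which gives the first claim.

Expand $\Psi(u,\cdot)$ at $z$. Since $\int u^k\Psi(u,y)du=\mu_kf(y)\bar p(y)^{-k/2}$, the $k$th term of the expansion of $m_h(z)$ is

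$$\frac{\mu_kh^k}{k!}\big(f\bar p^{-k/2}\big)^{(k)}(z).$$

The remainder after the terms with $k<\beta$ is $O(h^\beta)$. The term $k=0$ is $f(z)$, and the odd terms vanish. For $\beta>2$ we have $|f^{(j)}-\bar p^{(j)}|\le Cb^{\beta-2}$ for $j\le2$. The term $k=2$ is therefore $O(h^2b^{\beta-2})$, which gives the second claim.

If $f$ is $C^4$, expand to order four. The remainder is $o(h^4)$ by equicontinuity of the fourth derivatives, and $(f/\bar p^2)^{(4)}\to\varphi$ uniformly on $W$. Finally, $h^2b^2$ is $o(h^4)$ for $h\ge n^{-1/6}$ and $o(\sigma_h)$ otherwise. This proves (10).

(iii) The term $\nu(I_t)$ is covered by (6). Next, $\int_{I_t}Z_h=\int\Gamma\,d\nu$, where $\Gamma=\int_{I_t}(g_1+K_b*g_2)\,dz$. By (8), $|\Gamma|\le C_K$ and $\int|\Gamma|\le C_Kt$, so $\int\Gamma^2f\le C_Kat$. Once $a\lambda\ge1$, Bernstein's inequality gives $|\int\Gamma d\nu|\le C_K\sqrt{at\lambda/n}$ with probability at least $1-2n^{-11}$.

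Apply this on a grid of mesh $n^{-3}$ in $(h,t)$. The map $(h,t)\mapsto\Gamma$ is Lipschitz in the sup-norm with constant $O(n)$, so the bound extends to all $(h,t)$. It remains to use $p(x)\ge a/2$.

(iv) For $z=x$, the functions $wg_1(x+wu)$ and $wg_2(x+wu)$ converge uniformly to $K(u)$ and $\frac12(uK(u))'$, and vanish for $|u|>2$. Convolution with $K_{b/w}$ is a contraction in $L^2$. Hence

$$h\int(g_1+K_b*g_2)^2f=V_{b/w}+o(1).$$

The mean of $g_1+K_b*g_2$ under $P$ is $O(1)$, so the variance formula follows.

The functions $h\partial_hg_1$ and $h\partial_hg_2$ also satisfy (8). So $\mathbb E(\partial_hZ_h(x))^2\le C\sigma_h^2/h^2$. Bound the supremum by $\int_{h'}^{h''}|\partial_hZ_h(x)|dh$ and apply Minkowski's inequality.

(v) A term with $X_i\notin U$ vanishes on $W$ unless its window has half-width at least $r$. This gives the bounds on $N_h$ and its derivatives. With clipping, all half-widths are w.h.p. at most $h\sqrt{20/a}<r$.

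Under (T) we have $f\le C\bar p$. So (7) with $s=\sqrt{\bar p}$ gives $p(X_i)\ge cf(X_i)/\lambda$ for all $i$, w.h.p. If $X_i\notin U$ and $z\in W$, then $|X_i-z|\ge c\langle X_i\rangle$. Such an observation contributes only if

$$\langle X_i\rangle^{(1-\alpha)/2}\le Ch\sqrt\lambda.$$

For $\alpha\le1$ and large $n$ this is impossible. For $\alpha>1$ it requires $|X_i|\ge R:=c(h\sqrt\lambda)^{-2/(\alpha-1)}$, and the contribution is at most $K(0)/(n|X_i-z|)$. By (6),

$$N_h(z)\le CR^{-1}(R^{-\alpha}+\lambda/n)\le C(h\sqrt\lambda)^{2(\alpha+1)/(\alpha-1)}+C\lambda/n.$$

The exponent exceeds 4 because $\alpha<3$. Since $h\le An^{-\gamma}$, the claim follows. ■

For $h\ge\lambda^2/n$, both $\tilde f_h(x)$ and $|Z_h(x)|$ are always at most $Cn^{11/10}$. Exceptional events therefore contribute $O(n^{-2})$ to all second moments below, and we disregard them.

*Lemma 3:* Let $f$ be positive and $C^4$ near $x$. Let $h_n$ be non-random with $cn^{-1/2}\le h_n\le Cn^{-1/9}$. Let a random $h^\circ\in\mathcal H_n$ satisfy $h^\circ\sim h_n$ and $N_{h^\circ}(x)=o(\sigma_{h_n})$ w.h.p. Then

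$$MSE(h^\circ)\sim B^2h_n^8+\frac{V_{\tau_n}}{nh_n},\qquad\tau_n=b\sqrt a/h_n.$$

The condition on $N_{h^\circ}$ holds automatically if $h_n\le Cn^{-1/8}$ and w.h.p. $h^\circ$ solves (3) with $\delta_n=\delta n^{-1/2}$. Both statements also hold along subsequences.

*Proof:* By (9) and Lemma 2(i), (ii), (iv), the difference between $\tilde f_{h^\circ}(x)-f(x)$ and $Bh_n^4+Z_{h_n}(x)$ has second moment $o(\sigma_{h_n}^2)$. The variable $Z_{h_n}(x)$ is centred, so the formula follows from (iv).

Each term of $N_h$ is non-negative and monotone on $W$. Hence $rN_h(x)\le\int_WN_h$. If $h$ solves (3), then $|\int_W(\tilde f_h-f)|\le2\delta_n+|\nu(W)|$. Integrating (9) over $W$ and using (i)–(iii), we get

$$N_h(x)\le C\big(\sqrt{\lambda/n}+h^4\big)+o(\sigma_h).$$

This is $o(\sigma_h)$ for $h\le Cn^{-1/8}$. ■

## Appendix III. Proof of Theorem 1

*Proof:* Let $X$ and $Y$ be independent with densities $f$ and $K$. Then $F+\Delta_h(\cdot\,;\sqrt f)$ is the distribution function of $X+hY/\sqrt{f(X)}$.

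(a) We first show that $\varphi>0$ somewhere. Otherwise $(1/f)''$ is concave on each component of $\{f>0\}$. Near a finite endpoint of a component, $(1/f)''$ would be bounded above, and so would $1/f$. This contradicts the continuity of $f$, so $f>0$ on $\mathbb R$.

A non-constant concave function on $\mathbb R$ tends to $-\infty$ at one end. This would make $1/f$ negative. Hence $(1/f)''$ is constant and $f$ is a Cauchy density, which is excluded.

Choose a small interval $W$ on which $\varphi>0$. On $W$, the density of $X+hY/\sqrt{f(X)}$ is at least the function $m_h$ formed with $f$ in place of $\bar p$. The expansion in Lemma 2(ii) shows that this function equals $f+\mu_4\varphi h^4/24+o(h^4)$. Integration over $W$ gives $2D(h)\ge ch^4$. On the other hand, $D(h)\le\int\min(\|f\|_\infty,h^2/u^2)du$. So for some $h_0>0$,

$$ch^4\le D(h)\le Ch,\qquad 0<h\le h_0.\tag{12}$$

By (4) and (12), w.h.p. $D_n(h)=D(h)(1+o(1))+o(\delta_n)$ uniformly in $h\le h_0$. The continuous function $D_n$ is below $\delta_n$ at the left end of $\mathcal H_n$ and above it at the right end. Hence solutions exist. All of them satisfy $D(h_*)\sim\delta_n$, and so $h_*\le Cn^{-1/8}$.

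Put $\psi(v)=\sup\{h\le h_0:D(h)\le v\}$. This function is non-decreasing, and $cv\le\psi(v)\le Cv^{1/4}$ for small $v$. By the preceding paragraph and the intermediate value theorem, there are $\eta_n\to0$ such that w.h.p. the maximal solution satisfies

$$\psi((1-\eta_n)\delta_n)\le h_*\le\psi((1+\eta_n)\delta_n).$$

Suppose that the ratio of these two bounds is at least $\theta>1$ for all large $n$. Fix $\theta'\in(1,\theta)$. Since $\delta_{n+1}/\delta_n\to1$, every interval $[v,\theta'v]$ with small $v$ contains both points $(1\pm\eta_n)\delta_n$ for some large $n$. Thus $\psi(v)\le\psi(\theta'v)/\theta$. Iterating gives $\liminf_{v\to0}\psi(v)/v=0$, a contradiction.

So the ratio tends to one along a subsequence. Along it, $h_*\sim h_n$ w.h.p. for a non-random $h_n\in[cn^{-1/2},Cn^{-1/8}]$. Lemma 3 gives $MSE(h_*)\ge c/(nh_n)\ge cn^{-7/8}$.

(b) An affine change of variable only multiplies $h$ by a constant in $D(h)$. So let $X=\tan\Theta$ with $\Theta$ uniform on $(-\pi/2,\pi/2)$, and let $h<\pi^{-1/2}$. Put $v=\sqrt\pi hY$ and $z=\tan\vartheta$ with $|\vartheta|<\pi/2$. The map $y\mapsto y+v\sqrt{1+y^2}$ is increasing, and

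$$X+v\sqrt{1+X^2}\le z\iff\Theta\le\vartheta-\arcsin(v\cos\vartheta).$$

The last term is odd in $v$, so $D(h)=0$. By Lemma 1, w.h.p. $D_n(h)\le e_n(h)=o(n^{-1/2})$ for all $h\le n^{-1/10}\lambda^{-3}$. ■

## Appendix IV. Proof of Theorem 2

*Proof:* **The discrepancy under (P).** We show that $D(h)\sim dh^q$ as $h\to0$. Split $\Delta_h(z;\sqrt f)$ into the near part, over $|y-z|\le\langle z\rangle/2$, and the remaining far part. Put

$$\chi=\frac{\mu_4}{24}(1/f)''',\qquad\theta=h\langle z\rangle^{(\alpha-1)/2},\qquad f_z(y)=\langle z\rangle^{\alpha+1}f(z+\langle z\rangle y).$$

On $|y|\le1/2$ the functions $f_z$ are bounded away from zero and bounded in $C^4$, uniformly in $z$. In particular, $\chi(z)=O(\langle z\rangle^{\alpha-2})$. The near part equals

$$\langle z\rangle^{-\alpha}\int_{|y|\le1/2}G\big(y\sqrt{f_z(y)}/\theta\big)f_z(y)dy.$$

For small $\theta$, substitute $y=\theta u$ and expand $f_z(\cdot)G(u\sqrt{f_z(\cdot)})$ at zero for each fixed $u$. Since $\int u^kG(u)du=\mu_{k+1}/(k+1)$, the integral is

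$$\sum_{k=0}^3\frac{\mu_{k+1}\theta^{k+1}}{(k+1)!}\big(f_z^{(1-k)/2}\big)^{(k)}(0)+O(\theta^5).$$

Only the term $k=3$ can differ from zero. For $\theta$ bounded below, the integral is $O(1)$ and hence $O(\theta^4)$. So for all $z$ and $h$,

$$\text{near part}=h^4\big[\chi(z)+O\big(\langle z\rangle^{\alpha-2}\min(1,\theta)\big)\big].\tag{13}$$

In the far part $|y-z|\ge\langle y\rangle/3$, so only points with $\langle y\rangle^{(1-\alpha)/2}\le Ch$ contribute. For $\alpha\le1$ and small $h$ there are none. For $\alpha>1$ they satisfy $|y|\ge c_1R$, where $R=h^{-2/(\alpha-1)}$. The far part is then $O(R^{-\alpha})$.

If $\alpha<2$, the far part and the remainder in (13) are $o(h^4)$ uniformly in $z$. Hence $D(h)\sim\|\chi\|_\infty h^4$. This constant is positive because $f$ is not Cauchy.

Now let $\alpha\ge2$, so that $h^q=R^{-\alpha}$. Put $f^R(y)=R^{\alpha+1}f(Ry)$, and $f^\infty(y)=c_\pm|y|^{-\alpha-1}$ for $\pm y>0$. Then

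$$h^{-q}\Delta_h(R\zeta;\sqrt f)=\int G\big((y-\zeta)\sqrt{f^R(y)}\big)f^R(y)dy.$$

Let $\Lambda(\zeta)$ be the same integral with $f^\infty$ in place of $f^R$. It is finite, since its integrand vanishes near $y=0$. We use two facts: $f^R/f^\infty\to1$ uniformly outside any neighbourhood of zero, and $\sup_u|G(tu)-G(u)|\le C|t-1|$ for $t$ near one. Fix a small $\eta>0$.

For $|\zeta|\ge\eta$ and large $R$, both integrands vanish on a neighbourhood of $y=0$ that depends only on $\eta$. So the integral converges to $\Lambda(\zeta)$ uniformly in $|\zeta|\ge\eta$, and $\Lambda$ is bounded there.

For $|\zeta|\le\eta$ and large $R$, the rescaled far part is the integral over $|y|\ge c_1$. We may take $c_1$ so small that the integrand of $\Lambda(0)$ vanishes on $|y|<c_1$. The rescaled far part is then $\Lambda(0)+O(\eta)+o(1)$. By (13), the rescaled near part is $R^{2-\alpha}\chi(R\zeta)+O(\sqrt\eta)$. For $\alpha>2$ its first term is $O(\eta^{\alpha-2})$.

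These bounds show that $h^{-q}D(h)$ is bounded. Letting $h\to0$ and then $\eta\to0$, we find that it converges to the finite number

$$d=\max\Big\{\sup_{\zeta\ne0}|\Lambda(\zeta)|,\ \sup_z\big|\Lambda(0)+\mathbb 1\{\alpha=2\}\chi(z)\big|\Big\}.\tag{14}$$

To see that $d>0$, take $\zeta$ large. On $[C\zeta^{2/(\alpha+1)},\zeta]$, with $C$ large, the factor $G$ is at most $-1/4$. It is positive only for $y>\zeta$. Hence $\Lambda(\zeta)\le-c\zeta^{-2\alpha/(\alpha+1)}+C\zeta^{-\alpha}<0$.

Since $q\le4$, (4) now gives, w.h.p. and uniformly on $\mathcal H_n$,

$$D_n(h)=dh^q(1+o(1))+o(n^{-1/2}).\tag{15}$$

**The discrepancy under (J).** Here $f\le C\bar p$, so Lemma 1 applies with $s=\sqrt{\bar p}$. Let $h\le n^{-1/4}$, which is $o(b)$. We have

$$h^{-1}\Delta_h(z;s)=\int G\big(us(z+hu)\big)f(z+hu)du.$$

The integrand vanishes unless $|u|s(z+hu)\le1$, so it is bounded by $C\min(1,u^{-2})$. Restricting the integral to $|u|\le M$ therefore costs $O(1/M)$. On this range $|s(z+hu)-s(z)|\le C\sqrt{Mh/b}\to0$.

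If $z\le-Mh$, the restricted integral is zero. If $z\ge Mh$, it is $o(1)$ uniformly, because $G$ is odd off zero and $f$ is uniformly continuous on $[0,\infty)$. If $|z|<Mh$, then $s(z)^2\to f(0)/2$, and the restricted integral is

$$f(0)\int_{|z|/h}^M\bar K\big(u\sqrt{f(0)/2}\big)du+o(1).$$

The main term is largest at $z=0$, where it equals $d$ for large $M$. This proves (15) for $h\le n^{-1/4}$. It also shows that $\tilde F_h(0)\sim dh$ at $h=n^{-1/4}$.

All observations are positive, so $D_n(h)\ge\tilde F_h(0)$ and $\tilde F_h(0)$ is non-decreasing in $h$. Hence w.h.p. no solution exceeds $n^{-1/4}$.

**Conclusion.** By (15) and the continuity of $D_n$, in both (a) and (b) solutions exist w.h.p. and all are $\sim h_n$. In (a) we have $cn^{-1/2}\le h_n\le Cn^{-1/8}$. So Lemma 3 applies, and $h_n^8=o(\sigma^2_{h_n})$. In (b) we have $h_n\asymp n^{-1/9}$ and (T) holds. So Lemma 3 applies by Lemma 2(v). ■

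## Appendix V. Proof of Theorem 3

*Proof:* Take $\kappa_0$ from Lemma 2(iii). Put $E_h=m_h+N_h-f$, and let $\mathcal M_t$ denote the average over $I_t$. By (9) and Lemma 2(i), (iii), w.h.p. all pairs $(h,t)$ used in (5) satisfy

$$\left|\frac1{2t}\Big(\int_{I_t}\tilde f_h-P_n(I_t)\Big)-\mathcal M_tE_h\right|\le\kappa\sqrt{\frac{p(x)\lambda}{nt}}+n^{-1/4}\sigma_h.\tag{16}$$

The threshold in (5) is $(1+o(1))\sqrt{V_0/8}\,\sigma_h$. We call $h$ accepted if it belongs to the set in (5).

(a) We have $t\le\lambda^2H_n\to0$. By (10) and Lemma 2(v), $\mathcal M_tE_h=Bh^4+o(h^4+\sigma_h)$ uniformly. So (16) gives $\rho_n(h)\le|B|h^4+o(h^4+\sigma_h)$. At $t=\lambda^2h/2$ the right side of (16) is $o(\sigma_h)$, which gives the reverse inequality. Thus

$$\rho_n(h)=|B|h^4+o(h^4+\sigma_h).$$

Put $h_{\rm opt}=(V_0/(8B^2n))^{1/9}$, with $h_{\rm opt}=\infty$ if $B=0$. Suppose $B\ne0$. Within the search range, all $h\le(1-o(1))h_{\rm opt}$ are then accepted and all $h\ge(1+o(1))h_{\rm opt}$ are rejected. If $B=0$ and $\gamma=1/9$, then $h^4=O(\sigma_h)$ and every $h$ is accepted. In both cases $\hat h\sim h_n:=\min(h_{\rm opt},H_n)\asymp n^{-1/9}$ w.h.p. Lemmas 2(v) and 3 give

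$$MSE(\hat h)\sim B^2h_n^8+\frac{V_0}{nh_n}.$$

For non-random $h$, Lemma 2 gives, uniformly over the search range,

$$MSE(h)=B^2h^8+V_{b\sqrt a/h}\,\sigma_h^2+o(h^8+\sigma_h^2).$$

In both cases the remainder is negligible relative to the sum of the main terms. For $h\le n^{-1/6}$ the MSE is at least $cn^{-5/6}$. For larger $h$ we have $V_{b\sqrt a/h}\to V_0$. Since $h_n$ minimizes $B^2h^8+V_0/(nh)$ over $h\le H_n$, the first claim follows. Substituting $h_n=h_{\rm opt}$ gives the constant.

(b) Let $h_\beta=c_2n^{-1/(2\beta+1)}$ with $0<c_2\le A$. For large $n$ it lies in the search range, and $h_\beta\ge b$ if $\beta>2$. By (16) and Lemma 2(ii), (v),

$$\rho_n(h_\beta)\le Ch_\beta^\beta+o(\sigma_{h_\beta})=\big(Cc_2^{\beta+1/2}+o(1)\big)\sigma_{h_\beta}.$$

So for a small $c_2$, chosen uniformly over the class, $h_\beta$ is accepted w.h.p. Hence $\hat h\ge h_\beta$.

Put $t=(\lambda/n)^{1/(2\beta+1)}$. Then $\sqrt{\lambda/(nt)}=t^\beta$ and $\sigma_{\hat h}\le\sigma_{h_\beta}\le Ct^\beta$. For large $n$, both $t$ and $2t$ lie in $[\lambda^2/n,\lambda^2\hat h)$. Since $\hat h$ is accepted, (16) yields

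$$|\mathcal M_tE_{\hat h}|+|\mathcal M_{2t}E_{\hat h}|\le Ct^\beta.$$

The functional $\frac43\mathcal M_t-\frac13\mathcal M_{2t}$ maps each polynomial of degree at most three to its value at $x$. By Lemma 2(ii), (v), the Hölder norm of $E_h$ on $W$ is bounded uniformly in $h$. Taylor's formula therefore gives

$$|E_{\hat h}(x)|\le\big|\tfrac43\mathcal M_tE_{\hat h}-\tfrac13\mathcal M_{2t}E_{\hat h}\big|+Ct^\beta\le Ct^\beta.$$

By Lemma 2(iv), $\mathbb E\sup_{h_\beta\le h\le H_n}Z_h(x)^2\le C\sigma_{h_\beta}^2$. So (9) gives

$$MSE(\hat h)\le C(t^{2\beta}+\sigma_{h_\beta}^2)\le C(\lambda/n)^{2\beta/(2\beta+1)}.$$

If $\beta=4$ and $\gamma=1/9$, then $c_2n^{-1/9}\le\hat h\le An^{-1/9}$. Lemma 2(ii), (v) give $|E_{\hat h}(x)|\le Cn^{-4/9}$ directly, so $MSE(\hat h)\le Cn^{-8/9}$. ■

## Appendix VI. Proof of Corollary 1

*Proof:* Since $|(\ln f)'(y)|\le C/y$, we have $f(xy)\asymp f(x)$ for $1/2\le y\le2$. Hence $\pi_x:=P[x/2,2x]\asymp xf(x)$.

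Given $n_x$, the rescaled observations are independent with density $g_x(y)=xf(xy)/\pi_x$ on $[1/2,2]$. For $x\ge2y_0$ these densities lie in a single class $\Sigma$ at the point 1, with $\beta=4$. By Theorem 3(b),

$$\mathbb E\big[(\check g/g_x(1)-1)^2\,\big|\,n_x\big]\le Cn_x^{-8/9}$$

for large $n_x$. The bound extends to all $n_x\ge1$, because $\check g$ is bounded for each fixed sample size. Now

$$\frac{\check f(x)}{f(x)}-1=\frac{n_x}{n\pi_x}\Big(\frac{\check g}{g_x(1)}-1\Big)+\Big(\frac{n_x}{n\pi_x}-1\Big).$$

The count $n_x$ is binomial with mean $n\pi_x\ge c$. So $\mathbb En_x^{10/9}\le(\mathbb En_x^2)^{5/9}\le C(n\pi_x)^{10/9}$. The two terms therefore have second moments at most $C(n\pi_x)^{-8/9}$ and $(n\pi_x)^{-1}$. ■
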